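# What power ratios reveal about the connectivity of linear neuronal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical rhythms are probed by stimulating one population at a time and dividing the evoked power of the local field potential (LFP) by its resting power. This study asks which circuits have the same power ratios, in the linear population model of Bos, Schücker and Helias. Feeding the recorded signal back to the populations changes no power ratio. We prove that this is the only ambiguity, apart from the units of the rates. The proof assumes that transmission is delayed, that every population is stimulated and contributes to the signal, that the population filters are known, and that a generic observability condition holds. Phases, noise spectra and the tissue filter are not needed. Generic delayed first-order filters need not be known either.

For two populations that both project to the excitatory one, the ambiguity is exactly the distinction between interneuron gamma (ING) and pyramidal-interneuron gamma (PING). Every such circuit has the LFP power ratios of a pure ING circuit and of a pure PING circuit. These need not be stable, but there are stable pairs with arbitrarily sharp rhythms more than an octave apart. For a known common filter, recording pyramidal firing as well resolves the ambiguity. Finally, at fixed working points, the 41 Hz peak in the power ratio of the layer 2/3 interneurons in a linearized cortical column is independent of every synapse that these interneurons make.

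## Author Summary

A common way to ask which cells generate a brain rhythm is to drive them periodically and look for a resonance. The response is usually expressed relative to the activity at rest, which removes the unknown distortion caused by the tissue. In a linear model with transmission delays, we determine what else this normalization removes. Typically it hides at most one number per population, related to the balance between the excitation and the inhibition that the population receives. In the simplest circuit, this is the number that separates the two standard explanations of the gamma rhythm.

## Introduction

Oscillations in the $\gamma$ range are usually attributed either to mutual inhibition among interneurons (ING) or to a loop between pyramidal cells and interneurons (PING) [1]. Cardin et al. [2] drove each cell class periodically and reported LFP power ratios. Interneuron stimulation gave a peak at $\gamma$ frequency, whereas pyramidal stimulation favored low frequencies. Tiesinga and Sejnowski [3] argued that such experiments leave the mechanism open, and models of both kinds reproduce the data [4, 5].

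Bos et al. [6] studied the problem in a linear population model. They showed on three examples that different motifs give qualitatively similar responses. They also noticed that the resonance of a single self-coupled population cancels from its power ratio. This suggests an exact question: which circuits have the *same* power ratios?

Existing identifiability results use richer data. Hendrickx et al. [7] assume complex transfer functions and a known topology. Hayden et al. [8] and Wakhloo and Mizera [9] start from a matrix of cross-spectra. Gill and Li [10] characterize the networks that produce identical output trajectories at known sensors. A power ratio comes from one uncalibrated sensor, contains no phase, and is divided by a spectrum that depends on unknown noise.

Two of our ingredients have precedents. The invariance of zeros under output injection is classical in control theory [11], and a related cancellation makes spectral Granger causality independent of the dynamics of the receiver [12]. The idea that a direct arrival followed by a known stretch of signal makes phase retrieval unique appears in Klibanov's work on inverse scattering [13]. Our contribution is the complete description of the circuits compatible with given power ratios, together with its consequences for the origin of rhythms.

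We first describe a transformation that preserves all power ratios and apply it to two populations. We then treat any number of populations and close with the microcircuit model [14]. Longer proofs are given in the Methods.

## Results

### Power ratios and feedback of the recorded signal

We consider $N\ge2$ populations linearized around fixed working points. With $s=i\omega$, the rate fluctuations $\mathbf Y$ and the recorded signal $L$ obey

$$
\mathbf Y=\mathbf H\mathbf W\mathbf Y+\mathbf X+\mathbf B\mathbf S,\qquad L=\kappa\,\mathbf m^{T}\mathbf Y. \tag{1}
$$

Here $\mathbf W$ is the real connectivity matrix and $\mathbf H=\mathrm{diag}(H_k(s))$ contains the population filters. The noise $\mathbf X$ has a positive definite spectral matrix $\mathbf D(\omega)$. The stimulus $\mathbf S$ passes through $\mathbf B=\mathrm{diag}(B_k(s))$, where $B_k$ is constant for rate modulation and proportional to $H_k$ for current modulation. The readout $\mathbf m\neq0$ is a real vector and $\kappa(s)\ne0$ is the tissue filter. Delays and synaptic kernels that depend on the source population are covered by absorbing them into the rate of that population.

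The rate of population $k$ corresponds to $\mathbf m=\mathbf e_k$. As in [6, 15], the LFP is the sum of the absolute synaptic currents onto pyramidal cells:

$$
m_j=\sum_i\ell_i|W_{ij}|. \tag{2}
$$

The fixed weights $\ell_i\ge0$ vanish on inhibitory populations and are not all zero.

Define

$$
\chi=\det(\mathbf 1-\mathbf H\mathbf W),\qquad \mathbf g^T=\mathbf m^T\mathrm{adj}(\mathbf 1-\mathbf H\mathbf W),
$$

so that

$$
\mathbf g^T(\mathbf 1-\mathbf H\mathbf W)=\chi\,\mathbf m^T,\qquad L=\frac{\kappa}{\chi}\,\mathbf g^T(\mathbf X+\mathbf B\mathbf S). \tag{3}
$$

The zeros of $\chi$ are the poles of the circuit and determine its intrinsic rhythms. A circuit with causal filters is stable if it has no pole with $\mathrm{Re}\,s\ge0$. Sinusoidal stimulation of population $k$ gives the power ratio

$$
\rho_k(\omega)=1+\frac{|B_kg_k|^2}{\mathbf g^T\mathbf D\,\mathbf g^*}, \tag{4}
$$

where the stimulus amplitude and the measurement time are absorbed into $B_k$. For joint stimulation with complex amplitudes $\mathbf e$, the numerator is $|\mathbf g^T\mathbf B\mathbf e|^2$. We take Eq (4) as the definition for all circuits, although only stable ones can be measured.

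For $\mathbf t\in\mathbb R^N$, we call $\mathbf W+\mathbf t\mathbf m^T$ a **twin** of $\mathbf W$. In the twin, population $i$ additionally receives the signal $\mathbf m^T\mathbf Y$ with weight $t_i$.

**Proposition 1.** *With filters, noise, stimuli and readout held fixed, a twin satisfies*

$$
\mathbf g_{\mathbf t}=\mathbf g,\qquad \chi_{\mathbf t}=\chi-\mathbf g^T\mathbf H\mathbf t. \tag{5}
$$

*Twins therefore have the same power ratios for every stimulus pattern.*

*Proof.* By cofactor expansion, $g_k$ is the determinant of $\mathbf 1-\mathbf H\mathbf W$ with row $k$ replaced by $\mathbf m^T$. Passing to a twin adds multiples of $\mathbf m^T$ to the other rows, which leaves this determinant unchanged. The second identity is the matrix determinant lemma. ∎

The signal of a twin is the original signal filtered by $\chi/\chi_{\mathbf t}$. Hence no statistic of this signal that is insensitive to an arbitrary tissue filter can separate twins.

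The proposition also identifies the resonances that a power ratio does display. If $m_k\ne0$, the choice $\mathbf t=-\mathbf W\mathbf e_k/m_k$ gives a twin $\mathbf W^{(k)}$ in which population $k$ makes no synapses. Eq (3) for this twin yields

$$
g_k=m_k\det(\mathbf 1-\mathbf H\mathbf W^{(k)}).
$$

Power ratios are thus built from the poles of these auxiliary circuits.

### Power ratios of a two-dimensional network

Consider one excitatory (E) and one inhibitory (I) population, with

$$
\mathbf W=\begin{pmatrix}a&-b\\c&-d\end{pmatrix},\qquad a,b>0,\quad c,d\ge0 .
$$

The LFP has $\mathbf m=(a,b)^T$. Computing the adjugate gives

$$
g_{\rm E}=a\,(1+qH_{\rm I}),\qquad g_{\rm I}=b\,(1-2aH_{\rm E}),\qquad q=d+\frac{bc}{a}. \tag{6}
$$

The I–I loop $d$ and the E–I loop $bc$ enter only through $q$. We call a circuit *pure ING* if $c=0$ and *pure PING* if $d=0$.

The converse statements need two definitions. The filters are **delayed** if they are all of type F1 or all of type F2:

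- **F1.** $H_k$ is the Laplace transform of a nonzero real impulse response $h_k$ that vanishes for $t<\delta$ and satisfies $\int|h_k(t)|e^{\varepsilon t}dt<\infty$, for some $\delta,\varepsilon>0$.
- **F2.** $H_k=A_ke^{-s\delta_k+\sigma_k^2s^2/2}/(1+s\tau_k)$ with positive parameters. This is the filter with Gaussian delays used in [6].

A special case of F1 is the **first-order filter** $e^{-s\delta_k}/(1+s\tau_k)$ with $\delta_k,\tau_k>0$, whose gain is absorbed into $\mathbf W$.

Two circuits have **comparable stimuli** if, on the measured band, $B_k$ and $B_k'$ are nonzero and each $|B'_k/B_k|^2$ is a rational function of $\omega$. This allows unknown opsin gains and unknown linear kinetics of finite order. The stimuli are **calibrated** if $|B'_k|=|B_k|$.

#### Every circuit has an ING twin and a PING twin

**Theorem 2.**

1. *For any fixed filters, noise and stimuli, the circuits*
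$$
\begin{pmatrix}a&-b\\(1-\eta)\,aq/b&-\eta q\end{pmatrix},\qquad 0\le\eta\le1, \tag{7}
$$
*have identical LFP power ratios. They include $\mathbf W$, a pure ING circuit ($\eta=1$) and a pure PING circuit ($\eta=0$).*
2. *Let all populations of two circuits have the same delayed filter $H$, with comparable stimuli and arbitrary noise. If both LFP power ratios agree on a frequency interval, then $a'=a$ and $q'=q$. For calibrated stimuli, also $b'=b$.*
3. *If, in addition, both power ratios of the excitatory rate agree on an interval, then $d'=d$ and $b'c'=bc$.*

For example, the first two-population circuit of [6] has $(a,b,c,d)=(0.5,\,0.7,\,0.1,\,1.4)$ and real eigenvalues. Its rhythm comes from the I–I loop. Its LFP power ratios are exactly those of the circuit $(0.5,\,0.7,\,1.1,\,0)$, which has no I–I loop and has eigenvalues close to $0.25\pm0.84i$.

Twins of a stable circuit need not be stable. For a common filter of type F1, however, the whole family (7) is stable if $\max(a,q)\sup_\omega|H|<1$. Indeed, the eigenvalues solve $(\lambda-a)(\lambda+d)+bc=0$. Real ones lie in $[-d,a]$, and non-real ones satisfy $|\lambda|^2=a(q-2d)\le aq$.

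#### Stable twins with different rhythms

The ambiguity persists when the intrinsic rhythms are strong.

**Theorem 3.** *Let both populations have the same first-order filter, with any $\tau,\delta>0$. There are frequencies $0<\omega_{\rm P}<\omega_{\rm I}/2$ and, for each $0<\beta<1$, a stable pure ING circuit and a stable pure PING circuit with identical LFP power ratios, with the following property. As $\beta\to1$, the resting LFP spectrum of the ING circuit diverges at $\omega_{\rm I}$ and that of the PING circuit diverges at $\omega_{\rm P}$. Each stays bounded at every other positive frequency.*

Take $\tau=2$ ms and $\delta=3.6$ ms, the time constant and mean delay of the one-population example in [6]. The construction then gives approximately 99 Hz for the ING circuit and 35 Hz for the PING circuit.

#### A peak under interneuron stimulation requires no loop

**Proposition 4.** *Let both populations have the same first-order or F2 filter, normalized to $H(0)=1$. Assume rate modulation, independent white noise and $a<1+q/2$. Then the LFP power ratio $\rho_{\rm I}$ attains its global maximum at a finite nonzero frequency, where $\rho_{\rm E}$ attains its global minimum. Moreover, $\rho_{\rm I}(0)<\rho_{\rm I}(\infty)$ and $\rho_{\rm E}(0)>\rho_{\rm E}(\infty)$.*

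*Proof.* Let $p=D_{\rm I}|g_{\rm I}|^2/(D_{\rm E}|g_{\rm E}|^2+D_{\rm I}|g_{\rm I}|^2)$. It is continuous because $g_{\rm E}$ and $g_{\rm I}$ have no common zero. Then

$$
\rho_{\rm I}=1+p\,|B_{\rm I}|^2/D_{\rm I},\qquad \rho_{\rm E}=1+(1-p)\,|B_{\rm E}|^2/D_{\rm E}.
$$

With $z=1/H$, Eq (6) shows that $p(\omega)-p(\infty)$ has the sign of

$$
|z-2a|^2-|z+q|^2=(q+2a)(2a-q-2\,\mathrm{Re}\,z).
$$

This is negative at $\omega=0$. It is positive at some frequency, because the delay makes $z$ spiral to infinity. Hence $p$ attains its maximum at a finite nonzero frequency. ∎

The condition covers every circuit with $a<1$. This includes $c=d=0$, where no loop passes through the interneurons.

Even a sharp peak does not imply an intrinsic rhythm. For $d=a$ and $c=a^2/b$, we have $\mathbf W^2=0$, so $\chi\equiv1$, while $q=2a$. For a first-order filter, choose $a$ so that $1+2aH$ vanishes at some frequency. There $p=1$, whereas $p\to0$ at every other positive frequency as $b\to0$.

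In summary, LFP power ratios measure the combined loop strength $q$ and are blind to the share $\eta$ contributed by mutual inhibition. The power ratios of pyramidal firing supply this share.

### Power ratios of networks with many populations

Let

$$
\mathcal N=\{\mathbf x\in\mathbb R^N:\ \mathbf g^T\mathbf H\mathbf x\equiv0\}
$$

be the space of input current patterns that evoke no recorded response at any frequency. We call the circuit **observable** if $\mathcal N=\{0\}$. For given delayed filters, almost every pair $(\mathbf W,\mathbf m)$ is observable. So is almost every $\mathbf W$ that obeys Dale's law and has the readout (2) (see Methods).

#### The circuits compatible with given power ratios

**Theorem 5.** *Let two circuits have the same delayed filters, comparable stimuli, and readouts $\mathbf m,\mathbf m'$ with positive entries. Their noise spectra and tissue filters are arbitrary. Put $\mathbf\Gamma=\mathrm{diag}(m_k/m'_k)$. If $\rho_k=\rho'_k$ on a frequency interval for $k=1,\dots,N$, then*

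$$
\mathbf\Gamma^{-1}\mathbf W'\mathbf\Gamma=\mathbf W+\mathbf t\mathbf m^T+\mathbf Z \tag{8}
$$

*for some $\mathbf t\in\mathbb R^N$ and some $\mathbf Z$ whose columns lie in $\mathcal N$. In particular, $\mathbf Z=0$ if the first circuit is observable. For calibrated stimuli, $\mathbf\Gamma$ is a multiple of the identity.*

*Conversely, any circuit satisfying Eq (8), with $\mathbf B'=\mathbf\Gamma\mathbf B$ and $\mathbf D'=\mathbf\Gamma\mathbf D\mathbf\Gamma$, has the same power ratios for every stimulus pattern.*

The matrix $\mathbf\Gamma$ only changes the units of the rates. The term $\mathbf Z$ is the analogue of the ambiguity found in [10]. The term $\mathbf t\mathbf m^T$ is the cost of normalizing, and it is present even for observable circuits.

The converse shows that joint stimulation with tuned amplitudes and phases excludes no further connectivity matrix, as long as the response is reported as a power ratio.

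For heterogeneous first-order populations, the filters need not be known.

**Theorem 6.** *Let two circuits have possibly different first-order filters, comparable stimuli and positive readouts. Suppose that in the first circuit the $\tau_k$ are pairwise distinct and*

$$
W_{kj}/m_j\ne W_{kk}/m_k\qquad\text{for all }j\ne k. \tag{9}
$$

*If the $N$ power ratios agree on an interval, then $\tau'_k=\tau_k$ and $\delta'_k=\delta_k$ for all $k$, and Eq (8) holds with $\mathbf Z=0$.*

For the LFP of two populations, condition (9) is just $q>0$.

The delay cannot be dropped. Take $H=1/(1+s\tau)$, independent noise sources, and $0<a<1$ with $a\ne1/2$. The circuits

$$
(a,\,b,\,c,\,d)\qquad\text{and}\qquad\big(1-a,\ (1-a)b/a,\ c,\ d\big)
$$

are both stable, since $\mathbf W-\mathbf 1$ has negative trace and positive determinant. They share $q$ and $|1-2aH|$, so by Eq (6) they have the same $\rho_{\rm E}$ and $\rho_{\rm I}$. Yet their values of $a$ differ.

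#### The constraints imposed by Dale's law

The LFP weights (2) depend on the connectivity, and Dale's law fixes the sign of each column of $\mathbf W$. Both restrict the twins. We call a pole $s_0$ **visible** if the filters are analytic there and $\mathbf g(s_0)\ne0$.

**Theorem 7.** *Let $\mathbf W$ obey Dale's law and contain populations of both types. Assume that its LFP readout is positive, that its filters are delayed and that it is observable. Fix the filters, noise, stimuli, cell types and weights $\ell_i$.*

1. *The circuits that obey Dale's law and have the same $N$ LFP power ratios are exactly the twins with*
$$
\boldsymbol\ell^T\mathbf t=0,\qquad -\min_{j\ {\rm exc.}}\frac{|W_{ij}|}{m_j}\le t_i\le\min_{j\ {\rm inh.}}\frac{|W_{ij}|}{m_j}\quad\text{for all }i. \tag{10}
$$
2. *Suppose that all weights are nonzero and that the filter of some inhibitory population has no zeros, as holds for first-order and F2 filters. Then the polytope (10) has dimension $N-1$. For almost every $\mathbf t$ in it, no visible pole of $\mathbf W$ is a pole of the twin.*

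Increasing $t_i$ strengthens all excitatory inputs to population $i$ and weakens all its inhibitory inputs. The undetermined parameters are therefore balances between excitation and inhibition.

For filters of type F1, all twins sufficiently close to a stable circuit are stable. This follows from Eq (5), because $|\chi|$ is bounded below and $\mathbf g^T\mathbf H$ is bounded for $\mathrm{Re}\,s\ge0$. Requiring stability thus does not lower the dimension of the ambiguity.

A second electrode can remove it. Suppose that Theorem 5 applies, with calibrated stimuli, to two observable readouts that are not proportional. Then $\mathbf W'-\mathbf W=\mathbf t_1\mathbf m_1^T=\mathbf t_2\mathbf m_2^T$, which forces $\mathbf W'=\mathbf W$.

### Power ratios in a model of a microcircuit

For $\mathbf m=\mathbf e_k$, passing to a twin changes column $k$ of $\mathbf W$ arbitrarily. Proposition 1 therefore has the following consequence.

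**Corollary 8.** *At fixed filters, noise and stimuli, the power ratios of the rate of population $k$ do not depend on any synapse made by population $k$, whichever population is stimulated.*

In the column model [14], Bos et al. found a peak near 41 Hz in the power ratio of the layer 2/3 interneurons (2/3I). They related it to the interference of two modes in the excess spectrum, one of which is the 2/3I–2/3I loop, and cautioned against reading it as evidence for ING.

Corollary 8 strengthens this warning. In the linear theory, the entire curve is unchanged if the 2/3I–2/3I loop is deleted, or if the projection from 2/3I to the pyramidal cells is deleted, provided that the working points are held fixed. These synapses affect the excess spectrum and the resting spectrum through the same factor $|\chi|^{-2}$, which cancels.

## Discussion

### Consequences for stimulation experiments

Under the assumptions of Theorem 7, $N$ curves without phase information confine the $N^2$ weights to a set of dimension at most $N-1$. Power ratios therefore retain most of the connectivity. In a fully connected circuit with the standard filters, however, the remaining freedom moves every visible pole.

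For two populations, this makes the objection of [3, 6] exact and also limits its scope. More frequencies or more elaborate stimulus patterns cannot separate ING from PING through LFP power ratios. Recording pyramidal firing during the same two stimulations can.

The ambiguity does not depend on the particular weights in Eq (2). For any positive readout $(m_{\rm E},m_{\rm I})$, the twins with $t_{\rm E}=0$ connect a pure ING circuit to a pure PING circuit and preserve $c/m_{\rm E}+d/m_{\rm I}$.

### Limitations

The results concern linear responses at fixed working points. In a spiking network, a change of connectivity must be compensated by external input to preserve these points, and strong light pulses may leave the linear regime.

Additive electrode noise, or a direct contribution of the opsin current to the LFP, would break the exact cancellation in Eq (4). Additive noise does not affect the uniqueness statements, whose proofs use only that the denominator is the same for all $k$.

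Finally, uniqueness is proved for exact data on an interval. We give no bound on the error of a reconstruction from finite recordings.

## Methods

### Recovering phases from moduli

The F1 case of the following lemma adapts the idea of [13] to quotients with an unknown rational factor.

**Lemma 9.** *Let $f_1,f_2$ be real polynomials with constant term $1$ in finitely many filters, all of type F1 or all of type F2. Suppose that $|f_1(i\omega)|^2=r(\omega)\,|f_2(i\omega)|^2$ on an interval, with $r$ rational. Then $r\equiv1$ and $f_1\equiv f_2$.*

*Proof.* Put $F=f_1/f_2$.

*Type F1.* The $f_j$ are analytic for $\mathrm{Re}\,s>-\varepsilon$ and real on the real axis. By the Riemann–Lebesgue lemma they tend to $1$ as $|s|\to\infty$ in $\mathrm{Re}\,s\ge0$. Because of the delay, they equal $1+O(e^{-\delta s})$ as $s\to+\infty$.

The hypothesis reads $F(s)F(-s)=r(-is)$ on a segment of the imaginary axis. It therefore holds in the strip $|\mathrm{Re}\,s|<\varepsilon$, and letting $s\to i\infty$ gives $r(\infty)=1$. The formula $F(s)=r(-is)/F(-s)$ now continues $F$ to a meromorphic function on $\mathbb C$ with limit $1$ at infinity. Thus $F$ is rational. The rational function $F-1$ decays exponentially along the positive axis, so it vanishes. Then also $r\equiv1$.

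*Type F2.* By analyticity, $|F|^2=r$ for all large $\omega$. Since $F-1$ decays faster than any power of $\omega$, we get $r\equiv1$. Hence $\mathrm{Re}\log F=0$ for large $\omega$.

Expand $\log F$ as a power series in the filters. It has no constant term and converges absolutely for large $\omega$. Grouping the monomials by their Gaussian decay rate gives

$$
\log F=\sum_{v>0}e^{-v\omega^2}\,T_v(\omega),\qquad T_v=\sum_{u>0}r_{vu}(\omega)\,e^{-iu\omega}.
$$

Only finitely many $v$ lie below any bound, each inner sum is finite, and the $r_{vu}$ are rational.

Suppose that some $r_{vu}$ is nonzero, and take the least such $v$. By absolute convergence, the terms with larger rates sum to $O(e^{-v'\omega^2})$ for some $v'>v$. So $\mathrm{Re}\,T_v$ decays faster than any power. Dividing by the highest power of $\omega$ in the asymptotics of the $r_{vu}$ gives

$$
\mathrm{Re}\sum_u\alpha_ue^{-iu\omega}\to0,
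$$

with constants $\alpha_u$ that are not all zero. But the $u$ are distinct and positive, so this expression has mean square $\frac12\sum_u|\alpha_u|^2>0$. This is a contradiction. Thus $F=1$ for large $\omega$, and everywhere by analyticity. ∎

We apply the lemma as follows. Write $r_k=|B'_k/B_k|^2$. If $\rho_j=\rho'_j$ and $\rho_k=\rho'_k$, eliminating the denominators in Eq (4) gives

$$
r_j\,|g_kg'_j|^2=r_k\,|g'_kg_j|^2. \tag{11}
$$

### Identification of the two-dimensional network

*Proof of Theorem 2.* Part 1 follows from Eqs (4) and (6).

For part 2, Eq (11) and Lemma 9 give

$$
(1+qH)(1-2a'H)=(1+q'H)(1-2aH),\qquad r_{\rm I}\,a^2b'^2=r_{\rm E}\,a'^2b^2 .
$$

Since $H$ is not constant, the first equation is an identity of polynomials in $H$. The only positive root is $1/(2a')$ on the left and $1/(2a)$ on the right. Hence $a'=a$, and then $q'=q$. For calibrated stimuli, the second equation gives $b'=b$.

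For part 3, the readout $\mathbf e_{\rm E}$ has $\mathbf g=(1+dH,\,-bH)^T$. After cancelling $|H|^2$ in Eq (11), Lemma 9 gives $1+dH=1+d'H$. Thus $d'=d$, and $bc=a(q-d)$ is determined as well. ∎

### Construction of stable twins with different rhythms

*Proof of Theorem 3.* Write

$$
z(\omega)=1/H(i\omega)=|z|e^{i\theta},\qquad |z|^2=1+\omega^2\tau^2,\qquad\theta=\omega\delta+\arctan\omega\tau .
$$

Define $\omega_{\rm I}$ and $\omega_2$ by $\theta(\omega_{\rm I})=\pi$ and $\theta(\omega_2)=\pi/2$, and put $q_*=|z(\omega_{\rm I})|$. Strict concavity of $\theta$ on $[0,\infty)$ gives $\omega_2<\omega_{\rm I}/2$. On $[0,\omega_2]$, the function $\mathrm{Re}\,z=\cos\omega\delta-\omega\tau\sin\omega\delta$ decreases strictly from $1$ to $0$. Let $\omega_1$ be the point where it equals $1/2$.

We claim that $|z(\omega_1)|^2<q_*$. Put $x=\omega_1\tau$ and $\phi=\omega_1\delta$. From $\cos\phi-x\sin\phi=1/2$ we get $\phi<\pi/3$ and

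$$
x\phi=\phi\cot\phi-\frac{\phi}{2\sin\phi}<\frac12 .
$$

Also $\omega_{\rm I}\delta>\pi/2$, so $\omega_{\rm I}\tau>\pi x/(2\phi)$. Using $\pi^2>9$,

$$
(1+x^2)^2=1+\frac{x^2}{\phi^2}\big(2\phi^2+x^2\phi^2\big)
<1+\frac{x^2}{\phi^2}\Big(\frac{2\pi^2}{9}+\frac14\Big)
<1+\frac{\pi^2x^2}{4\phi^2}<q_*^2 ,
$$

which proves the claim.

The function $2q_*\mathrm{Re}\,z-|z|^2$ is therefore positive at $\omega_1$ and negative at $\omega_2$. Let $\omega_{\rm P}$ be a zero between them, and put $a_*=2\,\mathrm{Re}\,z(\omega_{\rm P})$. Then $0<a_*<1$ and $a_*q_*=|z(\omega_{\rm P})|^2$.

Take the two ends of the family (7) with $a=\beta a_*$, $q=\beta q_*$ and $b=1$. The ING circuit has the eigenvalues $\beta a_*z(0)$ and $\beta z(\omega_{\rm I})$. The PING circuit has trace $a$ and determinant $aq$, so its eigenvalues are $\beta z(\pm\omega_{\rm P})$.

For stability, it suffices to show that $1-\mu z(\omega_0)H(s)$ has no zero with $\mathrm{Re}\,s\ge0$ when $0\le\mu<1$ and $|\omega_0|\le\omega_{\rm I}$. A zero at $s=i\nu$ would require $z(\nu)=\mu z(\omega_0)$. Comparing moduli gives $|\nu|<|\omega_0|$. Then $|\theta(\nu)|<|\theta(\omega_0)|\le\pi$, so the phases cannot agree. Zeros in the right half-plane lie in a bounded set that is independent of $\mu$. By the argument principle their number is constant in $\mu$, and it is zero at $\mu=0$.

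At $\beta=1$, the only positive frequency at which $\chi$ vanishes is $\omega_{\rm I}$ for the ING circuit and $\omega_{\rm P}$ for the PING circuit, because $|z|$ is strictly increasing. At both frequencies $g_{\rm I}=1-2a_*/z\ne0$, since $z$ is not a positive real number there. The resting spectrum $|\kappa/\chi|^2\,\mathbf g^T\mathbf D\mathbf g^*$ therefore behaves as stated. ∎

### Identification with known filters

*Proof of Theorem 5.* Measure the rates of the second circuit in new units, $\mathbf\Gamma^{-1}\mathbf Y'$. This replaces $(\mathbf W',\mathbf m',\mathbf B',\mathbf D')$ by

$$
(\mathbf\Gamma^{-1}\mathbf W'\mathbf\Gamma,\ \ \mathbf m,\ \ \mathbf\Gamma^{-1}\mathbf B',\ \ \mathbf\Gamma^{-1}\mathbf D'\mathbf\Gamma^{-1}).
$$

The recorded signal is unchanged and the stimuli remain comparable. We may thus assume $\mathbf m'=\mathbf m$.

Both $g_k$ and $g'_k$ are real polynomials in the filters with constant term $m_k>0$. Dividing Eq (11) by $(m_jm_k)^2$ and applying Lemma 9 gives

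$$
g_kg'_j=g'_kg_j,\qquad r_j=r_k\qquad\text{for all }j,k. \tag{12}
$$

If the original stimuli were calibrated, then $r_k=\Gamma_{kk}^{-2}$, so $\mathbf\Gamma$ is a multiple of the identity.

Let $\mathbf m^T\mathbf x=0$. By Eq (3),

$$
\mathbf g^T(\mathbf 1-\mathbf H\mathbf W)\mathbf x=0,\qquad \mathbf g'^T(\mathbf 1-\mathbf H\mathbf W')\mathbf x=0 .
$$

By Eq (12) we may replace $\mathbf g'$ by $\mathbf g$. Subtracting shows that $(\mathbf W'-\mathbf W)\mathbf x\in\mathcal N$. Choose $\mathbf y$ with $\mathbf m^T\mathbf y=1$. Then Eq (8) holds with

$$
\mathbf t=(\mathbf W'-\mathbf W)\mathbf y,\qquad \mathbf Z=(\mathbf W'-\mathbf W)(\mathbf 1-\mathbf y\mathbf m^T).
$$

Conversely, in the new units Eq (8) gives $\mathbf g^T(\mathbf 1-\mathbf H\mathbf W')=(\chi-\mathbf g^T\mathbf H\mathbf t)\,\mathbf m^T$. So $\mathbf g$ and $\mathbf g'$ are proportional wherever $\chi'\ne0$, and by continuity wherever both are nonzero. The common factor cancels in every power ratio. ∎

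*Observability is generic.* For fixed points $s_1,\dots,s_N$, the determinant $\Delta=\det[g_k(s_n)H_k(s_n)]$ is a polynomial in $(\mathbf W,\mathbf m)$, and $\Delta\ne0$ implies observability. It suffices to show that it is not identically zero for some choice of the points.

Let $\mathbf P$ be the cyclic matrix with $P_{k,k+1}=P_{N,1}=1$. For $(\mathbf W,\mathbf m)=(\mathbf P,\mathbf e_2)$, the functions $g_kH_k$ are

$$
H_2,\quad H_2H_3,\quad\dots,\quad H_2\cdots H_NH_1 .
$$

They are linearly independent, because the ratio of each to its predecessor tends to zero as $\omega\to\infty$. Hence $\Delta\ne0$ for suitable $s_n$.

Under Dale's law, the LFP readout is $\mathbf m^T=\boldsymbol\ell^T\mathbf W\mathbf\Sigma$, where $\mathbf\Sigma$ is the diagonal matrix of signs of the populations. Substituting this makes $\Delta$ a polynomial in $\mathbf W$, which we may test on any real matrix. Label the populations so that $\ell_1>0$, and take $\mathbf W=\mathbf\Lambda\mathbf P\mathbf\Lambda^{-1}$ with $\mathbf\Lambda=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$. After a change of units, this is the circuit $\mathbf P$ with readout $\boldsymbol\ell^T\mathbf\Lambda\mathbf P\mathbf\Sigma$. That readout tends to $\pm\ell_1\mathbf e_2^T$ as $\epsilon\to0$, so $\Delta\ne0$ for small $\epsilon>0$. ∎

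### Identification with unknown first-order filters

*Proof of Theorem 6.* The derivation of Eq (12) used only that all filters are of the same type. We may therefore assume $\mathbf m'=\mathbf m$ and Eq (12).

Every nonzero polynomial expression in first-order filters is a finite sum $f=\sum_uR_u(s)e^{-su}$ with rational $R_u$. This representation is unique, since distinct exponentials are linearly independent over the rational functions.

Fix $k$. Let $\mathrm{ord}\,f$ be the highest pole order of the $R_u$ at $s=-1/\tau_k$, counting zeros as poles of negative order. Let $\mathrm{low}\,f$ be the least $u$ at which this order is attained. Both quantities are additive under multiplication. Indeed, no coefficient of $f_1f_2$ has order above $\mathrm{ord}\,f_1+\mathrm{ord}\,f_2$. No product of coefficients attains this order below the exponent $\mathrm{low}\,f_1+\mathrm{low}\,f_2$, and exactly one attains it at that exponent.

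The function $g_j$ does not involve $H_j$ and is affine in each of the other filters. Setting all filters but $H_k$ to zero leaves

$$
m_j+(m_kW_{kj}-m_jW_{kk})\,H_k . \tag{13}
$$

Since the time constants are distinct, condition (9) gives

$$
\mathrm{ord}\,g_k=\mathrm{low}\,g_k=0,\qquad \mathrm{ord}\,g_j=1,\quad\mathrm{low}\,g_j=\delta_k\quad(j\ne k).
$$

By Eq (12),

$$
\mathrm{ord}\,g'_j=\mathrm{ord}\,g'_k+1,\qquad\mathrm{low}\,g'_j=\mathrm{low}\,g'_k+\delta_k\qquad(j\ne k). \tag{14}
$$

Each $g'_i$ has order at least $0$, because its coefficient at $u=0$ is $m_i$. Thus $\mathrm{ord}\,g'_j\ge1$ for $j\ne k$, and some $\tau'_i$ must equal $\tau_k$. This holds for each of the $N$ distinct values $\tau_k$, so the index $i$ is unique. As $g'_i$ does not involve $H'_i$, it has order $0$, which forces $i=k$. Hence $\tau'_k=\tau_k$ and $\mathrm{ord}\,g'_k=\mathrm{low}\,g'_k=0$.

If row $k$ of $\mathbf W'$ were a multiple of $\mathbf m^T$, some twin would have this row equal to zero. Then $\mathbf g'$ would not involve $H'_k$, contradicting Eq (14). So the coefficient of $H'_k$ in the primed version of Eq (13) is nonzero for some $j\neq k$. For this $j$ we have $\mathrm{low}\,g'_j=\delta'_k$, and Eq (14) gives $\delta'_k=\delta_k$.

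Theorem 5 now applies, and it remains to prove observability. Let $\mathbf x\ne0$ and $u=\min\{\delta_k:x_k\ne0\}$. The coefficient of $e^{-su}$ in $\mathbf g^T\mathbf H\mathbf x$ is

$$
\sum_{k:\ \delta_k=u}\frac{x_km_k}{1+s\tau_k}.
$$

It is nonzero because the $\tau_k$ are distinct. Hence $\mathcal N=\{0\}$. ∎

### Twins that obey Dale's law

*Proof of Theorem 7.* Let $\mathbf W'$ obey Dale's law and have the same LFP power ratios. Eq (11), with $r_j=r_k=1$, extends to all frequencies by analyticity. Letting $\omega\to\infty$ shows that $\mathbf m'$ is a positive multiple of $\mathbf m$. Theorem 5 then gives $\mathbf W'=\mathbf W+\mathbf t\mathbf m^T$.

Dale's law for this matrix is equivalent to the inequalities in Eq (10). Under these inequalities its LFP readout is

$$
\mathbf m'^T=\boldsymbol\ell^T\mathbf W'\mathbf\Sigma=\mathbf m^T+(\boldsymbol\ell^T\mathbf t)\,\mathbf m^T\mathbf\Sigma .
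$$

Both cell types are present, so $\mathbf m^T\mathbf\Sigma$ is not proportional to $\mathbf m^T$. Hence $\boldsymbol\ell^T\mathbf t=0$. Conversely, Eq (10) implies $\mathbf m'=\mathbf m$, and Proposition 1 applies. This proves part 1.

If all weights are nonzero, the box in Eq (10) contains $\mathbf t=0$ in its interior. The polytope therefore has dimension $N-1$.

Let $s_0$ be a visible pole, and evaluate all functions at $s_0$. By Eq (5), $\chi_{\mathbf t}=-\mathbf g^T\mathbf H\mathbf t$. Suppose that this vanishes whenever $\boldsymbol\ell^T\mathbf t=0$. Then $\mathbf g^T\mathbf H=\mu\boldsymbol\ell^T$ for some $\mu\in\mathbb C$, and Eq (3) gives

$$
\mathbf g^T=\mathbf g^T\mathbf H\mathbf W=\mu\,\boldsymbol\ell^T\mathbf W=\mu\,\mathbf m^T\mathbf\Sigma .
$$

Since $\mathbf g\ne0$, we have $\mu\ne0$, so every $g_j$ is nonzero. For an inhibitory population $j$ whose filter has no zeros, this contradicts $g_jH_j=\mu\ell_j=0$.

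The twins that retain $s_0$ therefore lie in a proper subspace of the hyperplane $\boldsymbol\ell^T\mathbf t=0$. There are at most countably many poles, and the union of the corresponding subspaces has measure zero in that hyperplane. ∎
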